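# The Price of Removing κ from Neural Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of Bae and Lee (2025) for *neural logistic bandits* has a leading term $S^2\widetilde d\sqrt{T/\kappa^*}$ and a remainder proportional to $\kappa$, which is exponential in the norm bound $S$. We determine the best regret that is possible with no dependence on $\kappa$. For $K$ arms per round, oblivious contexts and $S$ at least logarithmic in $KT$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{(d_\star+KS^2)\,T/\kappa^*}+KS^2\Big\}\Big),$$
where $d_\star\le\widetilde d+\widetilde O(S)$ is a variance-weighted effective dimension. The lower bound holds for the ReLU neural tangent kernel of every depth. It shows that $S$ must stay in the leading term even when $d_\star$ is logarithmic. The upper bound shows that this is the whole price: $KS^2$ is added to the effective dimension and does not multiply it. The algorithm needs only $K$, $T$ and $S$, but it is not computationally efficient.

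## 1 Introduction

In a contextual bandit with binary feedback, an agent picks one of $K$ arms in each of $T$ rounds and sees whether it succeeds. The logistic model sets the success probability to $\mu(h(x))$, where $\mu$ is the sigmoid and $h$ is unknown. The flat tails of $\mu$ have two effects. They reduce regret when the optimal arms have a small average variance $1/\kappa^*$. They also hide information, and analyses pay for this through the worst-case inverse variance $\kappa$ (Faury et al., 2020; Abeille et al., 2021).

Bae and Lee (2025) learn $h$ with a wide neural network. Let $\widetilde d$ be the effective dimension of all $TK$ contexts and let $S$ bound the norm of $h$. For $\widetilde d\ge S$, their Theorem 5.2 gives regret
$$\widetilde O\big(S^2\widetilde d\sqrt{T/\kappa^*}+S^4\kappa\widetilde d^{\,2}\big).\tag{1}$$
Their tail inequality involves a smaller log-determinant, in which each feature is weighted by its reward variance. They close by asking whether $S$ can be removed from the leading term.

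For networks, $S$ is a kernel norm and is often large. Since $\kappa$ is exponential in $S$, the bound (1) exceeds $T$ once $S$ exceeds a multiple of $\log T$. We therefore ask how far (1) can be improved if $\kappa$ may not appear at all and the dimension is weighted by variance.

**Table 1.** Regret bounds up to logarithms, with $n=T/\kappa^*$. Here $d$ is the feature dimension, $\gamma$ is a variance-weighted information gain at a ridge of order $\gamma$, and $L^*$ is the total loss of the optimal arms. The first two rows do not depend explicitly on $K$, and the third suppresses $S$.

| Result | Regret | Free of $\kappa$ |
|---|---|---|
| NeuralLog-UCB-2 (Bae and Lee, 2025) | $S^2\widetilde d\sqrt n+S^4\kappa\widetilde d^{\,2}$ | no |
| Akhavan et al. (2025) | $\mathrm{poly}(S)\,(\gamma\sqrt n+e^S\gamma^2)$ | no |
| SupSplitLog (Bae and Lee, 2026) | $\kappa\sqrt{dT}+(\kappa d)^{2.5}$ | no |
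| FastCB (Foster and Krishnamurthy, 2021) | $\sqrt{KdL^*}+Kd$ | yes |
| **HalveLog** (Theorem 5.1) | $\sqrt{(d_\star+KS^2)n}+KS^2$ | yes |
| **Lower bound** (Theorems 3.1 and 3.2) | the same, capped at $T$ | |

Our contributions are the following.

- We construct instances with logarithmic $d_\star$ on which every algorithm has regret $\widetilde\Omega(S\sqrt{KT/\kappa^*})$. A bound in terms of the variance-weighted dimension therefore cannot have both an $S$-free leading term and a polynomial remainder.
- We give an algorithm, HalveLog, whose regret matches our lower bounds in $T$, $\kappa^*$, $d_\star$, $K$ and $S$ simultaneously. In the notation of (1), it achieves $\widetilde O(\sqrt{(\widetilde d+KS^2)T/\kappa^*}+KS^2)$. Optimistic analyses multiply the dimension by powers of $S$, and reductions to regression multiply it by $K$. Neither product is necessary.
- The main tool is a forecaster whose cumulative *fourth-power* logit error is $\widetilde O(S^2)$ in every dimension. A Newton step needs exactly this much accuracy, so the link can be linearized with no warm-up phase.

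## 2 Preliminaries

**Logistic bandits.** Let $K,T\ge2$ and $S\ge1$. The arm sets $\mathcal X_1,\dots,\mathcal X_T$ have $K$ contexts each. They are arbitrary, fixed before play, and revealed one at a time. Playing $x_t\in\mathcal X_t$ returns $r_t\sim\mathrm{Bern}(\mu(h(x_t)))$, where $\mu(z)=1/(1+e^{-z})$. Let $x_t^*$ maximize $h$ on $\mathcal X_t$, and define
$$\mathrm{gap}_t(x)=\mu(h(x_t^*))-\mu(h(x)),\quad \mathrm{Regret}(T)=\sum_t\mathrm{gap}_t(x_t),\quad \frac T{\kappa^*}=\sum_t\dot\mu(h(x_t^*)).$$

**Assumption 2.1.** There is a known feature map with $\|\phi(x)\|\le1$ such that $h(x)=\langle\theta^*,\phi(x)\rangle$ for some $\|\theta^*\|\le S$.

The features may lie in a Hilbert space. Only the span of $TK$ of them matters, so we use matrix notation.

**Neural bandits.** Under the width condition of Bae and Lee (2025), Assumption 2.1 holds on all offered contexts with high probability over the initialization (their Lemma 6.1, from Zhou et al., 2020). There $\phi$ is the normalized gradient of the network at initialization, and $S$ changes by a factor depending only on the depth. Our upper bound holds for every $\phi$ and so covers this case.

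For the lower bounds, call a kernel on unit spheres *admissible* if
$$k(x,y)=\sum_{j\ge0}a_j\langle x,y\rangle^j,\qquad a_j\ge0,\quad\sum_ja_j=1,\quad a_1>0.$$
The linear kernel is admissible. So is the normalized ReLU neural tangent kernel (NTK) of any depth. It is built by sums, products and compositions from the two arc-cosine functions, whose Taylor coefficients are nonnegative and whose constant and linear terms are positive. A *$k$-instance* has contexts on a sphere of any dimension and satisfies Assumption 2.1 with the feature map of $k$.

**Definition 2.2.** Let
$$\Sigma=\sum_{t=1}^T\sum_{x\in\mathcal X_t}\min\{\dot\mu(h(x)),\dot\mu(h(x_t^*))\}\,\phi(x)\phi(x)^\top,\qquad d_\sigma(\lambda)=\log\det(\mathbf I+\Sigma/\lambda).$$
The *variance-weighted effective dimension* is $d_\star=\inf_{\lambda>0}\{d_\sigma(\lambda)+\lambda S^2\}$.

The quantity $\widetilde d$ is the same log-determinant with every weight raised to the largest variance, at a ridge $\lambda_0=\widetilde O(1/S)$. Hence $d_\star\le\widetilde d+\widetilde O(S)$. The two terms of $d_\star$ balance at $\lambda=d_\sigma(\lambda)/S^2$, which is the form of the adaptive regularization rule of Bae and Lee (2025). In dimension $d$ we have $d_\star=\widetilde O(d)$. Since $\operatorname{tr}\Sigma\le KT/\kappa^*$, we always have
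$$d_\star\le2S\sqrt{KT/\kappa^*}.\tag{2}$$

**Notation.** Let $\iota=\log(2KTS)$, so $\iota>2$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\iota$. We write $\|u\|_A^2=u^\top Au$.

## 3 Lower Bounds for Variance- and Data-Adaptive Regret

We state two lower bounds and then compare them with earlier work. In this section $k$ is admissible, and $c,C>0$ depend only on $a_1$.

**Theorem 3.1.** *Let $S\ge C\iota$ and $1\le n\le T/4$. For every algorithm there is a $k$-instance with input dimension $O(S^2)$, $T/\kappa^*\le n$ and $d_\star\le3\iota$ on which*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\min\Big\{T,\ \frac{S\sqrt{Kn}}{\iota}+\frac{KS^2}{\iota^2}\Big\}.$$

**Theorem 3.2.** *Let $S\ge C\iota$, $1\le n\le T/4$ and $KS^2\le D\le2S\sqrt{Kn}$. For every algorithm there is a $k$-instance with $T/\kappa^*\le n$ and $d_\star\le D$ on which $\mathbb E\,\mathrm{Regret}(T)\ge c\sqrt{Dn}$.*

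The proofs are in Appendix B. Both bounds on $d_\star$ remain true if the weights in Definition 2.2 are raised to the true variances $\dot\mu(h(x))$.

In Theorem 3.1, a safe arm is offered next to a stream of new candidates. Almost all candidates nearly always fail, and about $S^2/\iota^2$ of them nearly always succeed. Both kinds have negligible variance, so the weighted determinant ignores them. The agent must nevertheless pay to test them or risk missing the good ones.

**Corollary 3.3.** *Fix $a\ge1$. No algorithm has expected regret*
$$O\Big(\big(K\iota(1+d_\star)\big)^a\sqrt{T/\kappa^*}+\big(KS\iota(1+d_\star)\big)^a\Big)$$
*on all $k$-instances, even for $K=2$.*

*Proof.* Apply Theorem 3.1 with $K=2$, $n=T/4$ and $S=T^{1/(4a)}$. As $T\to\infty$, the displayed bound is $\widetilde O(\sqrt T)$ and the regret is $\widetilde\Omega(S\sqrt T)$. ∎

Sawarni et al. (2024) and Lee et al. (2024) obtain leading terms without polynomial factors of $S$. There is no conflict, because their bounds use the ambient dimension and their remainders contain $\kappa$.

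Theorem 3.1 also constrains bounds in the unweighted dimension. For the linear kernel, its instance has $d=O(S^2)$ and $\widetilde d=\widetilde O(S^2)$, and the regret is $\widetilde\Omega(\sqrt{Kdn})$ when $n\ge KS^2$. Taking $K=S^7$ and $T$ a large power of $S$ shows that the remainder in (1) cannot be replaced by any polynomial in $S$, $\widetilde d$ and $K$.

Nearly orthogonal saturated arms were used by Dong et al. (2019) and Bakhtiari et al. (2025). The trade-off between testing and missing is that of apple tasting (Helmbold et al., 2000). Combining the two turns saturation into a cost of order $\sqrt T$ with only two arms per round.

**Remark 3.4.** Our instances repeat contexts. An arbitrarily small perturbation makes the contexts pairwise non-parallel, as neural bandit analyses often assume. Each proof uses finitely many continuous functions $h$ on one context sequence, so the perturbation changes the conclusions arbitrarily little.

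## 4 A Dimension-Free Pilot and Its One-Step Correction

This section introduces the two online learners used by our algorithm. Call a logit prediction $g$ of a value $h$ *right* if $|g-h|\le1$, and *wrong* otherwise. Define
$$\beta(g,h)=|\mu(g)-\mu(h)|\,\mathbf 1\{|g-h|>1\},\qquad\Psi(g,h)=\dot\mu(g)\min\{(g-h)^4,(g-h)^2\}+\beta(g,h).$$
Write $P_g(1)=\mu(g)$ and $P_g(0)=1-\mu(g)$.

Let $\mathcal D$ be the set of powers of two in $[1/(8T),S]$. An *expert* $f$ consists of a scale $\delta\in\mathcal D$ and integers $k_1,\dots,k_T$ with $\sum_i|k_i|\le S^2/\delta^2$. The initial weights $\pi_f$ are uniform over the scales and uniform within each scale.

> **Subroutine `Pilot`** (after training on $x_1,\dots,x_{i-1}$)
>
> *Query at $x$.*
> 1. The guess $f(x)$ of expert $f$ is $\delta\big\langle\sum_{j<i}k_j\phi(x_j)+k_i\phi(x),\,\phi(x)\big\rangle$, clipped to $[-S,S]$.
> 2. For $g\in[-S,S]$, let $g^f$ be the point of $[f(x)-\delta,f(x)+\delta]$ nearest to $g$.
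> 3. Return the smallest $g\in[-S,S]$ with $\mu(g)=\sum_f\pi_f\,\mu(g^f)$.
>
> *Train on $(x_i,r_i)$.* With $g$ the answer at $x_i$, set $\pi_f\leftarrow\pi_fP_{g^f}(r_i)/P_g(r_i)$.

Each $g^f$ is continuous in $g$ and lies in $[-S,S]$, so step 3 has a solution. The equation in step 3 also keeps the weights summing to one.

**Lemma 4.1.** *Train `Pilot` on at most $T$ adaptively chosen arms $x_i$, and let $g_i$ be its answer at $x_i$ before it sees $r_i$. Then*
$$\mathbb E\sum_i\Psi(g_i,h(x_i))\lesssim\iota^2S^2 .$$

The second learner linearizes the link at the pilot's answers. Like NeuralLog-UCB-2, it freezes an estimated variance into its design matrix.

> **Subroutine `Corrector`$(\rho)$**, with $\rho\ge1$, $W_0=\rho\mathbf I$ and $\theta_0=0$
>
> *Train on $(x_i,g_i,r_i)$.* Let $\phi_i=\phi(x_i)$, $w_i=\dot\mu(g_i)$ and $\chi_i=\mathbf 1\{|\langle\theta_{i-1},\phi_i\rangle-g_i|\le10\iota\}$. Set
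> $$W_i=W_{i-1}+w_i\phi_i\phi_i^\top,\qquad W_i\theta_i=W_{i-1}\theta_{i-1}+\big[w_ig_i+\chi_i(r_i-\mu(g_i))\big]\phi_i .$$

For the analysis, let $\eta_i=r_i-\mu(h(x_i))$ and let $\chi_i^*$ indicate that $g_i$ is right. We split the error $\theta_i-\theta^*$ into a noise part and a bias part:
$$\zeta_i=W_i^{-1}\sum_{j\le i}\chi_j^*\eta_j\phi_j,\qquad u_i=\theta_i-\theta^*-\zeta_i .$$

**Lemma 4.2.** *Suppose that the pairs $(x_i,g_i)$, at most $T$ in number, are deterministic and that the rewards are independent. Then:*

*(a) For each fixed $i$ and $x$, $\ \mathbb P\big(|\langle\zeta_i,\phi(x)\rangle|>6\iota\|\phi(x)\|_{W_i^{-1}}\big)\le2e^{-5\iota}$.*

*(b) $\mathbb E\sum_iw_i\langle u_{i-1},\phi_i\rangle^2\lesssim\rho S^2+\iota\sum_i\Psi(g_i,h(x_i))$.*

Both lemmas are proved in Appendix C. Together they show that the noise is small at every point and that the total bias does not depend on the dimension.

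## 5 A Matching Algorithm without κ

To eliminate arms we must control the largest error among $K$ arms while seeing one reward per round. Bounding this maximum by a sum would cost a factor $K$ on both the noise and the bias.

We avoid that factor on the noise by repeated halving. A corrector that receives up to $2^j$ arms passes the $2^{j-1}$ of largest leverage to the next corrector and predicts the rest. The leverages it keeps are at most $2^{1-j}$ times the total, and uniform sampling controls that quantity. Only the bias is summed over arms, so $K$ multiplies only $S^2$.

An epoch has parameters $\epsilon=2^{-L}$, with $L\ge1$, and $\lambda\ge K$. Let $J=\lceil\log_2K\rceil$. The epoch creates a screening pilot $\mathsf P_0$. For each $1\le\ell\le L$ and $0\le j\le J$, it also creates a pilot $\mathsf P_{\ell j}$ and a corrector $\mathsf C_{\ell j}$. The corrector has ridge $\rho_j$ and both have sampling rate $p_{\ell j}$, where
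$$\rho_j=2^{1-j}\lambda\ge1,\qquad p_{\ell j}=\frac{\epsilon\,2^{\ell-j}}{8(J+1)}.$$
We write $g_0$ and $g_{\ell j}$ for the current answers of the pilots, and $(W_{\ell j},\theta_{\ell j})$ for the current state of $\mathsf C_{\ell j}$. Ties are broken by the order in which $\mathcal X_t$ is listed.

> **Algorithm 1: round $t$ of `Epoch`$(\epsilon,\lambda)$**
>
> 1. *Screen.* Let $\bar g=\max_{x\in\mathcal X_t}g_0(x)$, and set
> $$v_t=\dot\mu(\bar g),\qquad\omega(x)=\frac{1-\mu(\bar g)}{1-\mu(g_0(x))},\qquad A_1=\{x\in\mathcal X_t:g_0(x)\ge\bar g-2\}.$$
> 2. For $\ell=1,\dots,L$, set $B_{\ell J}=A_\ell$ and do the following.
>    - *Halve.* For $j=J,\dots,0$, give each $x\in B_{\ell j}$ the score $s_{\ell j}(x)=\dot\mu(g_{\ell j}(x))\|\phi(x)\|^2_{W_{\ell j}^{-1}}$. Let $B_{\ell,j-1}$ hold the $\min\{|B_{\ell j}|,\lfloor2^{j-1}\rfloor\}$ arms of highest score. For the other arms of $B_{\ell j}$, set $z_\ell(x)=\langle\theta_{\ell j},\phi(x)\rangle$.
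>    - *Eliminate.* Set $A_{\ell+1}=\{x\in A_\ell:z_\ell(x)\ge\max_{A_\ell}z_\ell-2^{-\ell}\}$.
> 3. *Play.* Carry out exactly one of the following.
>    - For each $x\in\mathcal X_t$: with probability $\epsilon\omega(x)/K$, play $x$ and train $\mathsf P_0$.
>    - For each $\ell,j$ and $x\in B_{\ell j}$: with probability $p_{\ell j}$, play $x$ and train $\mathsf P_{\ell j}$.
>    - For each $\ell,j$ and $x\in B_{\ell j}$: with probability $p_{\ell j}$, play $x$ and train $\mathsf C_{\ell j}$ on $(x,g_{\ell j}(x),r_t)$.
>    - Otherwise, play the first arm of $A_{L+1}$ and discard the reward.
> 4. *Report* $\nu_t=\epsilon v_t+\min\{v_t,\Lambda_t\}$, where $\Lambda_t=\sum_{\ell,j}2^{\ell-j}\sum_{x\in B_{\ell j}}s_{\ell j}(x)$.

Since $\omega\le1$ and $|B_{\ell j}|\le2^j$, the listed probabilities sum to at most $\epsilon+\sum_\ell\epsilon2^\ell/4\le1$. The reports $\nu_t$ let us tune $\epsilon$ and $\lambda$ from the data.

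> **Algorithm 2: HalveLog**
>
> For $R=2,4,8,\dots$, and within each $R$ for $L=1,\dots,\lceil\log_2T\rceil$:
> 1. Set $\epsilon=2^{-L}$ and $\lambda=\epsilon R/S^2$.
> 2. If $\lambda\ge K$, run a fresh `Epoch`$(\epsilon,\lambda)$ until the sum of its reports exceeds $R$.

**Theorem 5.1.** *Under Assumption 2.1, HalveLog satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\lesssim\iota^{13}\Big(\sqrt{(d_\star+KS^2)\,T/\kappa^*}+KS^2\Big).$$

We have not optimized the power of $\iota$. Combining the three theorems gives the minimax rate.

**Corollary 5.2.** *Let $k$ be admissible, $S\ge C\iota$, $1\le n\le T/4$ and $3\iota\le D\le2S\sqrt{Kn}$. The minimax expected regret over $k$-instances with $T/\kappa^*\le n$ and $d_\star\le D$ is*
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{(D+KS^2)n}+KS^2\Big\}\Big).$$

*Proof.* The upper bound is Theorem 5.1. For the lower bound, use Theorem 3.1, together with Theorem 3.2 when $D\ge KS^2$. ∎

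**Remark 5.3.** By (2), the upper limit on $D$ excludes no instance. For the same reason, HalveLog has regret $\widetilde O((KS^2)^{1/4}(T/\kappa^*)^{3/4}+KS^2)$ for every feature map. In contrast, (1) is vacuous once $\widetilde d\ge\sqrt T$. For linear logistic bandits, Theorem 5.1 replaces the product $Kd$ of regression-based methods by $d+KS^2$. This gains up to a factor $\sqrt K$ in regret when $d\gg S^2$.

## 6 Regret Analyses

This section proves Theorem 5.1 from three lemmas, whose proofs are in Appendix D. The lemmas concern one epoch that starts at a fixed round and is continued until round $T$. We write $\mathbb E_t$ for the expectation given the history before round $t$.

Call round $t$ *clean* if $g_0$ is right on all of $A_1\cup\{x_t^*\}$. Let $G_t=\sum_{x\in\mathcal X_t}\omega(x)\beta(g_0(x),h(x))$. The pilot $\mathsf P_0$ is trained on $x$ with probability $\epsilon\omega(x)/K$, so Lemma 4.1 gives
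$$\mathbb E\sum_tG_t\lesssim\iota^2KS^2/\epsilon.\tag{3}$$
The first lemma charges all screening errors to $G_t$.

**Lemma 6.1.** *(a) In a clean round, $x_t^*\in A_1$ and $h(x)\in[\bar g-3,\bar g+1]$ for all $x\in A_1$.*

*(b) In any other round, $v_t\lesssim G_t$.*

*(c) In every round, $\omega(x)\,\mathrm{gap}_t(x)\lesssim v_t+G_t$ for all $x\in\mathcal X_t$.*

The next two lemmas show that the reports control the regret and that the reports are small.

**Lemma 6.2.** *There are random variables $Y_t\ge0$ such that*
$$\mathbb E_t\,\mathrm{gap}_t(x_t)\lesssim\iota^2\nu_t+Y_t,\qquad\mathbb E\sum_tY_t\lesssim\iota^6\lambda S^2/\epsilon .$$

**Lemma 6.3.** $\ \mathbb E\sum_t\nu_t\lesssim\epsilon T/\kappa^*+\iota^5\big(d_\sigma(\lambda)+KS^2\big)/\epsilon$.

### 6.1 Proof of Theorem 5.1

Condition on the history before an epoch with budget $R$. The epoch then faces a deterministic suffix of the arm sets, so the lemmas apply to its continuation until round $T$. Whether the epoch is still running in round $t$ is known before that round. Its reports sum to at most $R+1$, because $\nu_t\le1/2$. Since $\lambda S^2/\epsilon=R$, Lemma 6.2 bounds its expected regret by $O(\iota^6R)$. Hence, given that budget $R$ is reached, all its epochs together cost $O(\iota^7R)$.

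Let $n=T/\kappa^*$ and $D=d_\star+KS^2$. Some $\lambda'$ satisfies $d_\sigma(\lambda')+\lambda'S^2\le D$. It follows that every $\lambda\ge D/S^2$ has $\lambda\ge K$ and $d_\sigma(\lambda)\le D$.

Let $\epsilon^*$ be the largest power of two not exceeding $\min\{1/2,\sqrt{D/n}\}$. This minimum is at least $1/T$, so $\epsilon^*$ is on the grid of Algorithm 2. Put $R^*=D/\epsilon^*$. Then
$$\epsilon^*n\le R^*\lesssim\sqrt{Dn}+D .$$

For $R\ge R^*$, the pair $(R,\epsilon^*)$ has $\lambda\ge D/S^2$ and is not skipped. By Lemma 6.3 and Markov's inequality, its epoch exhausts the budget with probability $O(\iota^5R^*/R)$. This also bounds the probability of reaching budget $2R$. If moreover $R\ge T$, that probability is zero.

The budgets below $2R^*$ therefore cost $O(\iota^7R^*)$ in total. Each of the $O(\iota)$ larger budgets that can be reached costs $O(\iota^{12}R^*)$ in expectation. So the expected regret is $O(\iota^{13}(\sqrt{Dn}+D))$.

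Finally, (2) gives $d_\star\le n+KS^2$, so $D\le n+2KS^2$. Thus either $D\le2n$ or $D\le4KS^2$, and in both cases $D\lesssim\sqrt{Dn}+KS^2$. ∎

## 7 Conclusion and Future Work

Up to logarithms, removing $\kappa$ from neural logistic bandits costs an extra $KS^2$ in the variance-weighted effective dimension. This cost is unavoidable for the ReLU NTK, and no other cost is needed for any feature map.

Three questions remain. First, `Pilot` keeps exponentially many experts, and we do not know whether the rate can be attained in polynomial time. Second, our upper bound uses oblivious contexts, and the linear lower bound of Jin (2026) suggests that adaptive contexts cost more. Third, our lower bounds need $S\ge C\iota$. For smaller $S$, the upper bound still holds, but bounds that involve $\kappa$ can be better.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
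- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- A. Akhavan, A. Shidani, A. Ayoub, D. Janz. Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982, 2025.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Bae, D. Lee. Neural logistic bandits. arXiv:2505.02069, 2025.
- S. Bae, D. Lee. Logistic bandits with $\widetilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! NeurIPS, 2025.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
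- A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. Theor. Comput. Sci., 2010.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics J., 2018.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
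- D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- P. Kassraie, A. Krause. Neural contextual bandits without regret. AISTATS, 2022.
- J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.
- A. M. Metelli, S. Drago, M. Mussi. Generalized kernelized bandits: a novel self-normalized Bernstein-like dimension-free inequality and regret bounds. arXiv:2508.01681, 2025.
- A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
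- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## Appendix A. Related Work

**Logistic bandits.** Abeille et al. (2021) prove a lower bound of order $d\sqrt{T/\kappa^*}$ with infinitely many arms. With $K$ arms, Jun et al. (2021) obtain a leading term $\sqrt{dT}$ under a diversity assumption, and Bae and Lee (2026) remove that assumption. Both upper bounds involve $\kappa$. Reductions to regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster and Krishnamurthy, 2021) avoid $\kappa$ but multiply the whole regression error by $K$. Abe and Long also prove a $K^{1/4}T^{3/4}$ lower bound for linear rewards, which has the exponents of Theorem 3.2 at the largest $D$.

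**Neural and kernel bandits.** Metelli et al. (2025), Akhavan et al. (2025) and Janz (2026) develop dimension-free, variance-sensitive tail inequalities. The logistic regret bounds in the first two have remainders exponential in $S$. For the identity link, Valko et al. (2013) and Kassraie and Krause (2022) obtain square-root dependence on the effective dimension.

**Techniques.** Several of our ingredients are borrowed.

- Elimination levels with separate samples are due to Auer (2002).
- A pilot followed by a Newton step on separate data was used for logistic bandits by Bae and Lee (2026). Their pilot is made uniformly accurate at a cost polynomial in $\kappa$ and $d$, whereas ours is allowed to be wrong.
- That fourth-root accuracy suffices for a one-step estimator is a standard principle of semiparametric statistics (see Chernozhukov et al., 2018).
- Experts that list the updates of a mistake-bounded learner come from Ben-David et al. (2009) and also appear in Jin (2026).
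- The fixed point in `Pilot` is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010).
- The screening probabilities are modeled on FastCB, and the halving step is related to leverage-score sampling (Cohen et al., 2015).
- Identity (5) below is the recursion behind the tail inequalities of Zhou et al. (2021) and Bae and Lee (2025). We keep its negative term.

## Appendix B. Proof of Theorems in Section 3

Both proofs use $v=n/(2T)\in[1/(2T),1/8]$ and $h_0=\mu^{-1}(v)\in[-\iota,-1]$. In each proof the context sequence is the same for all functions $h$ considered.

### B.1 Proof of Theorem 3.1

Let $B=2\iota$ and $M=\min\{T,\lfloor a_1S^2/(201\iota^2)\rfloor\}$. For $C$ large, $M\ge1$. There are $M$ consecutive blocks, each with its own $N$ *candidate* arms. We distinguish two cases.

**(case 1)** $n\ge MK$. Let
$$\tau=\lceil\sqrt{Kn/M}\rceil,\qquad P=\lfloor T/(M\tau)\rfloor,\qquad N=P(K-1).$$
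A block has $P$ phases of $\tau$ rounds. Each phase offers a *safe* arm and $K-1$ new candidates. Since $M\tau\le2\sqrt{MKn}\le T/2$, we have $P\ge2$ and
$$vN\ge\frac n{2T}\cdot\frac T{2M\tau}\cdot\frac K2\ge\frac1{16}\sqrt{Kn/M}.$$

**(case 2)** $n<MK$. A block is a single phase of $\tau=\lfloor T/M\rfloor$ rounds. It offers $N=K$ candidates and no safe arm.

In both cases $2\le N\le KT$, and any leftover rounds repeat the last arm set.

**Embedding.** Choose unit vectors $y_1,\dots,y_N$ in dimension $O(\iota)$ with $|\langle y_j,y_{j'}\rangle|\le1/2$ for $j\ne j'$. Random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $y^{(i)}_j$, for $i\le M$, be copies in mutually orthogonal subspaces. Let $\mathbf e$ and $\mathbf e'$ be two further orthonormal directions.

The safe arm is $\mathbf e'$, and candidate $j$ of block $i$ is $(\mathbf e+y_j^{(i)})/\sqrt2$. Draw $I_1,\dots,I_M$ independently and uniformly from $\{1,\dots,N\}$, and set
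$$h(x)=\langle u,x\rangle,\qquad u=h_0\mathbf e'+\sqrt2B\Big(-3\mathbf e+4\sum_{i=1}^My^{(i)}_{I_i}\Big).$$
The safe arm has mean $v$. Candidate $I_i$ of block $i$, called *good*, has logit $B$. Every other candidate, called *bad*, has logit at most $-B$.

The kernel $k(x,y)-a_1\langle x,y\rangle$ is positive semidefinite. So the squared kernel norm of $h$ is at most $\|u\|^2/a_1\le201M\iota^2/a_1\le S^2$.

Every candidate has variance at most $e^{-B}=(2KTS)^{-2}\le v/2$. Hence $T/\kappa^*\le vT\le n$. Taking $\lambda=1/S^2$ and using Lemma E.2,
$$d_\star\le1+\log(1+S^2vT)+S^2KTe^{-B}\le3\iota .$$

**Regret.** Consider an idealized environment in which bad candidates always return $0$, with regret still measured by the true gaps. The true probability of any trajectory is at least $(1-e^{-B})^T\ge1/2$ times its idealized probability. It therefore suffices to bound the idealized expected regret.

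Fix a block $i$. Condition on the agent's randomness, on the uniform variables that generate the rewards, and on $I_1,\dots,I_{i-1}$. The history before the block is then fixed, and $I_i$ is uniform.

Consider the *null run* of the block, in which every candidate returns $0$. Let $Q$ be the number of distinct candidates it plays. The actual run agrees with the null run until the good candidate is first played.

- If $Q\le N/2$, then with probability at least $1/2$ the good candidate is never played. Each round of its phase then costs at least $\mu(B)-v\ge1/2$.
- If $Q>N/2$, then with probability at least $1/2$ the first $\lfloor N/2\rfloor\ge N/3$ distinct candidates of the null run are all bad. The actual run then plays all of them. Each costs at least $v/2$ in case 1 and at least $1/2$ in case 2.

So the block costs at least $\min\{\tau/4,vN/12\}$ in case 1, and at least $\min\{\tau/4,K/12\}$ in case 2. Summing over blocks gives $\Omega(\sqrt{MKn})$ and $\Omega(\min\{T,MK\})$, respectively. In both cases this is $\Omega(\min\{T,\sqrt{MKn}+MK\})$. Substituting $M$ finishes the proof. ∎

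### B.2 Proof of Theorem 3.2

The hypotheses give $S\sqrt K\le2\sqrt n$, and hence $D\le4n$. Define
$$M=\Big\lfloor\frac{\sqrt{a_1}\,D}{4K}\Big\rfloor,\qquad\Delta=\frac14\sqrt{\frac{MK}n},\qquad\alpha=\frac{2M\Delta^2}{S^2}.$$
For $C$ large, $M\ge1$. We also have $MK\le D/4\le n$, $\Delta\le1/4$ and $\alpha\le a_1/32$.

Split the horizon into $M$ blocks with lengths in $[T/(2M),2T/M]$. Each block offers its own $K$ arms throughout. One of them, chosen uniformly and independently, has logit $h_0+\Delta$. The others have logit $h_0$.

**Embedding.** Take contexts $\sqrt{1-s}\,\mathbf e_0+\sqrt s\,\mathbf e_j$ for $1\le j\le MK$. As $s$ goes from $0$ to $1$, the kernel value between two of them moves continuously from $1$ to $a_0\le1-a_1$. Choose $s$ so that it equals $1-\alpha$.

The features then have the same Gram matrix as the vectors $\sqrt{1-\alpha}\,\mathbf e_0+\sqrt\alpha\,\mathbf e_j$. So the logits are realized with squared norm at most
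$$\frac{h_0^2}{1-\alpha}+\frac{M\Delta^2}\alpha\le2\iota^2+\frac{S^2}2\le S^2 .$$

All means are at most $2v$. Hence $T/\kappa^*\le n$, and each arm has total weight at most $2n/M$ in $\Sigma$. The Gram matrix has one eigenvalue at most $MK$, and its other eigenvalues equal $\alpha$. Taking $\lambda=MK/S^2$ gives
$$d_\star\le MK+\log(1+2nS^2)+MK\log\Big(1+\frac{4n\Delta^2}{MK}\Big)\le2MK+2\iota\le D .$$

**Regret.** We follow Auer et al. (2002). Fix a block of length $\tau$ and the better arms of all other blocks. Let $N_j$ count the plays of arm $j$ in the block. Let $\mathbb E^j$ refer to the instance in which $j$ is the better arm, and $\mathbb E^0$ to the instance in which this block has no better arm.

The KL divergence from logit $h_0$ to logit $h_0+\Delta$ is at most $v\Delta^2$, by Lemma E.1(c). The chain rule and the inequalities of Pinsker and Jensen give
$$\frac1K\sum_j\mathbb E^jN_j\le\frac1K\sum_j\Big(\mathbb E^0N_j+\tau\sqrt{v\Delta^2\,\mathbb E^0N_j/2}\Big)\le\frac\tau K+\tau\sqrt{\frac{v\Delta^2\tau}{2K}}\le\frac{3\tau}4,$$
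where the last inequality uses $v\tau\le n/M$. Each play of another arm costs at least $\dot\mu(h_0)\Delta\ge7v\Delta/8$. Summing over blocks gives regret $\Omega(vT\Delta)=\Omega(\sqrt{MKn})$, and $MK\ge\sqrt{a_1}D/8$. ∎

## Appendix C. Proof of Lemmas in Section 4

Write $h_i=h(x_i)$, $\phi_i=\phi(x_i)$ and $\Delta_i=g_i-h_i$.

### C.1 Proof of Lemma 4.1

Fix $\delta\in\mathcal D$. We first find an accurate expert at this scale.

Start from $u=0$. When $x_i$ arrives, replace $u$ by $u-\delta\operatorname{sign}(\langle u-\theta^*,\phi_i\rangle)\phi_i$ for as long as $|\langle u-\theta^*,\phi_i\rangle|>\delta$. Each step lowers $\|u-\theta^*\|^2$ by more than $\delta^2$, so there are at most $S^2/\delta^2$ steps in total.

Let $k_i$ be the signed number of steps taken at $x_i$, and let $k_i=0$ after training ends. This defines an expert $f$ with $|f(x_i)-h_i|\le\delta$ for all $i$. The identity of $f$ depends on the whole run, but its guess at $x_i$ depends only on $x_1,\dots,x_i$.

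Let $g_i^\delta$ be the point $g^f$ of this expert at step $i$. It is the projection of $g_i$ onto an interval of length $2\delta$ that contains $h_i$. So it lies between $g_i$ and $h_i$, and within $2\delta$ of $h_i$.

There are at most $(2T+1)^{S^2/\delta^2}$ experts at this scale, and the final weight of $f$ is at most one. Therefore, on every run,
$$\sum_i\log\frac{P_{g_i^\delta}(r_i)}{P_{g_i}(r_i)}\le\log|\mathcal D|+\frac{S^2}{\delta^2}\log(2T+1)\lesssim\frac{\iota S^2}{\delta^2}.$$
With $\mathrm{kl}$ as in Lemma E.1, the conditional mean of the $i$-th term is
$$\mathrm{kl}(g_i^\delta,g_i)+\big(\mu(h_i)-\mu(g_i^\delta)\big)(g_i^\delta-g_i)\ge\mathrm{kl}(g_i^\delta,g_i),$$
where the inequality holds because $g_i^\delta$ lies between $g_i$ and $h_i$. Taking expectations,
$$\delta^2\,\mathbb E\sum_i\mathrm{kl}(g_i^\delta,g_i)\lesssim\iota S^2.\tag{4}$$

**First term of $\Psi$.** The steps with $|\Delta_i|<1/T$ contribute at most $1$ in total. At any other step $|\Delta_i|\le2S$, so some $\delta\in\mathcal D$ satisfies $4\delta\le|\Delta_i|<8\delta$. Then $|g_i^\delta-g_i|\ge|\Delta_i|/2$, and Lemma E.1(c) gives
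$$\dot\mu(g_i)\,\Delta_i^2\min\{1,\Delta_i^2\}\lesssim\delta^2\,\mathrm{kl}(g_i^\delta,g_i).$$
Summing (4) over the $O(\iota)$ scales bounds this part by $O(\iota^2S^2)$.

**Second term of $\Psi$.** Take $\delta=1/4$. Lemma E.1(d) gives $\beta(g_i,h_i)\lesssim\mathrm{kl}(g_i^\delta,g_i)$, and (4) bounds this part by $O(\iota S^2)$. ∎

### C.2 Proof of Lemma 4.2

**Part (a).** Let $\tau=\|\phi(x)\|^2_{W_i^{-1}}$. The quantity $\langle\zeta_i,\phi(x)\rangle$ is a sum of independent centered terms $\chi_j^*\eta_j\,\phi_j^\top W_i^{-1}\phi(x)$. Each is at most $\sqrt\tau$ in absolute value, because $W_i\succeq\mathbf I$. Their total variance is at most $e\tau$, because $\chi_j^*\dot\mu(h_j)\le ew_j$. Bernstein's inequality bounds the probability by
$$2\exp\big(-36\iota^2/(2e+4\iota)\big)\le2e^{-5\iota}.$$

**Part (b).** Define
$$b_i=\langle u_{i-1},\phi_i\rangle,\quad\xi_i=\langle\zeta_{i-1},\phi_i\rangle,\quad\tau_i=\|\phi_i\|^2_{W_{i-1}^{-1}}\le1,\quad m_i=w_i\Delta_i+\chi_i\big(\mu(h_i)-\mu(g_i)\big).$$
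The update rule gives $W_iu_i=W_{i-1}u_{i-1}+y_i\phi_i$, where $y_i=m_i+(\chi_i-\chi_i^*)\eta_i$. Let $\Phi_i=\|u_i\|^2_{W_i}$. By the Sherman–Morrison formula,
$$\Phi_i-\Phi_{i-1}=\frac{-w_ib_i^2+2y_ib_i+\tau_iy_i^2}{1+w_i\tau_i}.\tag{5}$$
Everything on the right except $\eta_i$ is determined by $r_1,\dots,r_{i-1}$. Dropping the index $i$, the conditional mean of the numerator is at most
$$N:=-wb^2+2mb+m^2+(\chi-\chi^*)^2\dot\mu(h).$$
We show that $N\le-\frac12wb^2+Z$ for a suitable $Z\ge0$. We will use the identity
$$\langle\theta_{i-1},\phi_i\rangle-g=b+\xi-\Delta.\tag{6}$$

**(case 1)** $\chi^*=\chi=1$. Taylor's theorem and Lemma E.1(a) give $|m|\le2w\Delta^2$. Since $2mb\le\frac12wb^2+2m^2/w$, we can take $Z=9w\Delta^4$.

**(case 2)** $\chi^*=1$ and $\chi=0$. Here $|m|\le w\le1/4$ and $\dot\mu(h)\le ew$, so
$$N+\tfrac12wb^2\le w\big(-\tfrac12b^2+2|b|+3\big)\le5w\,\mathbf 1\{|b|<6\}.$$
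If $|b|<6$, then (6) and $\chi=0$ force $|\xi|>10\iota-7>6\iota$. We can take $Z=2\cdot\mathbf 1\{|\xi|>6\iota\}$.

**(case 3)** $\chi^*=0$. Write $\beta=|\mu(h)-\mu(g)|$. The numbers $\mu(h)-\mu(g)$ and $\Delta$ have opposite signs. So (6) and the definition of $\chi$ give
$$\chi\,(\mu(h)-\mu(g))\,b\le\beta\,(10\iota+|\xi|).$$
We also have $2w\Delta b\le\frac12wb^2+2w\Delta^2$ and $m^2\le w\Delta^2+2\beta$. Lemma E.1(b) gives $\dot\mu(h)\le2\beta$. We can take $Z=3w\Delta^2+\beta(20\iota+2|\xi|+4)$.

In all three cases,
$$Z_i\lesssim(\iota+|\xi_i|)\,\Psi(g_i,h_i)+\mathbf 1\{|\xi_i|>6\iota\}.$$
The values $\Psi(g_i,h_i)$ are deterministic. By part (a) and its proof, $\mathbb E|\xi_i|\le\sqrt e$ and $\mathbb P(|\xi_i|>6\iota)\le2e^{-5\iota}$. The denominator in (5) lies in $[1,5/4]$, and $\Phi_0\le\rho S^2$. Summing (5) and using $\Phi_i\ge0$,
$$\frac25\,\mathbb E\sum_iw_ib_i^2\le\rho S^2+\sum_i\mathbb EZ_i\lesssim\rho S^2+\iota\sum_i\Psi(g_i,h_i).\qquad∎$$

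## Appendix D. Proof of Lemmas in Section 6

### D.1 Two facts about the sampling scheme

**Sampling identity.** Let $F_t(x)\ge0$ be determined by the history before round $t$. Let $\mathsf M$ be either $\mathsf P_{\ell j}$ or $\mathsf C_{\ell j}$. Each arm of $B_{\ell j}$ trains $\mathsf M$ with probability exactly $p_{\ell j}$, so
$$\mathbb E\sum_{t\text{ trains }\mathsf M}F_t(x_t)=p_{\ell j}\,\mathbb E\sum_t\sum_{x\in B_{\ell j}}F_t(x).\tag{7}$$
Write $\Psi_{\ell j}(x)=\Psi(g_{\ell j}(x),h(x))$. Applying (7) to both learners and then using Lemma 4.1,
$$\mathbb E\sum_{t\text{ trains }\mathsf C_{\ell j}}\Psi_{\ell j}(x_t)=\mathbb E\sum_{t\text{ trains }\mathsf P_{\ell j}}\Psi_{\ell j}(x_t)\lesssim\iota^2S^2.\tag{8}$$

**Conditional independence.** We realize step 3 of Algorithm 1 with i.i.d. tickets whose law does not depend on the data.

- With probability $\epsilon$, the ticket names $\mathsf P_0$. It carries a uniform arm index and a uniform number, which accepts that arm with probability $\omega(x)$.
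- For each learner indexed by $(\ell,j)$ and each slot $q\le2^j$, the ticket names that learner and slot with probability $p_{\ell j}$. It selects the $q$-th arm of $B_{\ell j}$ in the order of $\mathcal X_t$.
- A blank ticket, a rejection or an empty slot leads to the default arm.

We generate the rewards as $r_t=\mathbf 1\{V_t\le\mu(h(x_t))\}$, with independent uniform variables $V_t$.

Order the learners as $\mathsf P_0,\mathsf P_{1J},\mathsf C_{1J},\dots,\mathsf P_{10},\mathsf C_{10},\mathsf P_{2J},\dots$. The set $B_{\ell j}$ depends only on $\mathcal X_t$ and on the learners before $\mathsf P_{\ell j}$. By induction, the whole trajectory of a learner is determined by the tickets and by the $V_t$ of rounds whose ticket names it or an earlier learner.

Now condition on all tickets and on the $V_t$ of rounds that name a learner before $\mathsf C_{\ell j}$. The arm sets are fixed in advance. So the training times, training pairs $(x_i,g_i)$ and query points of $\mathsf C_{\ell j}$ become deterministic, while its rewards remain independent. Hence Lemma 4.2 applies to $\mathsf C_{\ell j}$ conditionally.

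### D.2 Proof of Lemma 6.1

Write $\bar p=\mu(\bar g)$, $p^*=\mu(h(x_t^*))$ and $\beta(x)=\beta(g_0(x),h(x))$. We use two observations. First, $\omega\ge e^{-2}$ on $A_1$, by Lemma E.1(a). Second, Lemma E.1(b) shows that
$$h(x_t^*)>g_0(x_t^*)+1\quad\Longrightarrow\quad G_t\ge\omega(x_t^*)\beta(x_t^*)\ge\tfrac12p^*(1-\bar p).\tag{9}$$

**Part (a).** The pilot is right at its own maximizer, so $h(x_t^*)\ge\bar g-1$. It is right at $x_t^*$, so $g_0(x_t^*)\ge\bar g-2$. The range of $h$ on $A_1$ follows from the definition of $A_1$.

**Part (b).** Suppose that $g_0$ is wrong at some $x\in A_1$. Then
$$v_t\le e^2\dot\mu(g_0(x))\le2e^2\beta(x)\le2e^4G_t .$$
Otherwise $g_0$ is right on $A_1$ and wrong at $x_t^*$, so $x_t^*\notin A_1$. Then $h(x_t^*)\ge\bar g-1>g_0(x_t^*)+1$. Since $p^*\ge\bar p/e$, (9) gives $G_t\ge v_t/(2e)$.

**Part (c).** If $h(x_t^*)\le\bar g+1$, then $p^*-\bar p\le ev_t$. Otherwise (9) gives $p^*-\bar p\le p^*(1-\bar p)\le2G_t$. Next, whether $g_0$ is right or wrong at $x$,
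$$\bar p-\mu(h(x))\le\bar p\,\big(1-\mu(h(x))\big)\le e\bar p\,\big(1-\mu(g_0(x))\big)+\beta(x).$$
Multiplying both bounds by $\omega(x)\le1$ and adding them gives $\omega(x)\,\mathrm{gap}_t(x)\le2ev_t+3G_t$. ∎

### D.3 Proof of Lemma 6.2

By Lemma 6.1(c), the plays that train $\mathsf P_0$ cost $O(\epsilon(v_t+G_t))$ in expectation. All other plays lie in $A_1$, where $\omega\ge e^{-2}$. So by Lemma 6.1(b) and (c), a round that is not clean costs $O(G_t)$. It remains to treat the plays in $A_1$ during a clean round.

**Elimination.** By Lemma 6.1(a), the values of $h$ on $A_1$ differ by at most $4$. Define
$$E_\ell=\max_{x\in A_\ell}\min\{1,|z_\ell(x)-h(x)|\},\qquad H_\ell=\max_{x\in A_\ell}h(x),$$
so that $H_1=h(x_t^*)$. We claim that
$$H_\ell-H_{\ell+1}\le4\cdot2^\ell E_\ell^2,\qquad H_\ell-h(x)\le2^{1-\ell}+4\cdot2^\ell E_\ell^2\quad\text{for }x\in A_{\ell+1}.$$
Both are immediate if $E_\ell=1$. Otherwise all errors on $A_\ell$ are at most $E_\ell$. If $2E_\ell\le2^{-\ell}$, the best arm of $A_\ell$ survives. If not, the maximizer of $z_\ell$ survives and is within $2E_\ell\le4\cdot2^\ell E_\ell^2$ of $H_\ell$. Finally, every survivor is within $2^{-\ell}+2E_\ell\le2^{1-\ell}+2^\ell E_\ell^2$ of $H_\ell$. This proves the claim.

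Consequently, for $1\le\ell\le L+1$ and $x\in A_\ell$,
$$h(x_t^*)-h(x)\le8\cdot2^{-\ell}+4\sum_{\ell'=1}^L2^{\ell'}E_{\ell'}^2 .$$
Level $\ell$ is sampled with probability at most $\epsilon2^\ell$, and the default arm lies in $A_{L+1}$. On $A_1$ we have $\mathrm{gap}_t(x)\le e^3v_t\,(h(x_t^*)-h(x))\le4e^3v_t$. Therefore, in a clean round,
$$\mathbb E_t\,\mathrm{gap}_t(x_t)\lesssim L\epsilon v_t+G_t+\min\Big\{v_t,\ \sum_\ell2^\ell v_tE_\ell^2\Big\}.\tag{10}$$

**Halving.** For $x\in B_{\ell j}$, let $w_{\ell j}(x)=\dot\mu(g_{\ell j}(x))$. Let $\xi_{\ell j}(x)$ and $b_{\ell j}(x)$ be the inner products of $\phi(x)$ with the current noise and bias parts of $\mathsf C_{\ell j}$. Let $\mathcal B_t$ be the event that
$$w_{\ell j}(x)\,\xi_{\ell j}(x)^2>36\iota^2s_{\ell j}(x)\quad\text{for some }\ell,\ j\text{ and }x\in B_{\ell j}.$$
Lemma 4.2(a) and a union bound give $\sum_t\mathbb P(\mathcal B_t)\lesssim1$.

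Suppose that $z_\ell(x)$ is set at stage $j$. In a clean round $v_t\le e^3\dot\mu(h(x))$. Moreover, $\dot\mu(h(x))\le ew_{\ell j}(x)$ if $g_{\ell j}(x)$ is right, and $\dot\mu(h(x))\le2\Psi_{\ell j}(x)$ if it is wrong. So outside $\mathcal B_t$,
$$v_t\min\{1,(z_\ell(x)-h(x))^2\}\lesssim\underbrace{\iota^2s_{\ell j}(x)}_{\textbf{(term 1)}}+\underbrace{w_{\ell j}(x)b_{\ell j}(x)^2+\Psi_{\ell j}(x)}_{\textbf{(term 2)}}.$$

For **(term 1)**, if $j\ge1$ then $2^{j-1}$ arms with scores at least $s_{\ell j}(x)$ were passed on. Hence
$$s_{\ell j}(x)\le2^{1-j}\sum_{x'\in B_{\ell j}}s_{\ell j}(x'),$$
and this also holds for $j=0$. We bound **(term 2)** by its sum over $B_{\ell j}$.

Substitute these bounds into (10), use $L\lesssim\iota$, and bound the regret by $1$ on $\mathcal B_t$. In every round this gives $\mathbb E_t\,\mathrm{gap}_t(x_t)\lesssim\iota^2\nu_t+Y_t$, with
$$Y_t=G_t+\mathbf 1\{\mathcal B_t\}+\sum_{\ell,j}2^\ell\sum_{x\in B_{\ell j}}\big(w_{\ell j}(x)b_{\ell j}(x)^2+\Psi_{\ell j}(x)\big).$$

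**Summation.** By (7), Lemma 4.2(b) and (8), the pair $(\ell,j)$ contributes to $\mathbb E\sum_tY_t$ at most a constant times
$$\frac{2^\ell}{p_{\ell j}}\big(\rho_jS^2+\iota^3S^2\big)=\frac{8(J+1)}\epsilon\big(2\lambda+2^j\iota^3\big)S^2\lesssim\frac{\iota^4\lambda S^2}\epsilon,$$
where the last inequality uses $2^j\le2K\le2\lambda$. Summing over the $O(\iota^2)$ pairs and adding (3) finishes the proof. ∎

### D.4 Proof of Lemma 6.3

By Lemma 6.1(a) and (b),
$$\nu_t\lesssim\epsilon\,\dot\mu(h(x_t^*))+G_t+\mathbf 1\{t\text{ clean}\}\,\Lambda_t .$$
The first term sums to at most $\epsilon T/\kappa^*$, and the second is bounded by (3). Whether a round is clean is determined before its ticket is drawn. So (7) gives
$$\mathbb E\sum_{t\text{ clean}}\Lambda_t=\frac{8(J+1)}\epsilon\sum_{\ell,j}\mathbb E\sum_{\substack{t\text{ clean}\\ t\text{ trains }\mathsf C_{\ell j}}}s_{\ell j}(x_t).\tag{11}$$

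Fix $(\ell,j)$ and split the rounds in the inner sum. If $g_{\ell j}(x_t)$ is wrong, then $s_{\ell j}(x_t)\le w_{\ell j}(x_t)\le\Psi_{\ell j}(x_t)$. By (8), these rounds contribute $O(\iota^2S^2)$.

Let $\mathcal I$ be the set of remaining rounds, and let $X=\sum_{t\in\mathcal I}w_{\ell j}(x_t)\phi(x_t)\phi(x_t)^\top$. Removing the other rounds from $W_{\ell j}$ can only increase the scores. So Lemma E.2 gives
$$\sum_{t\in\mathcal I}s_{\ell j}(x_t)\le2\log\det(\mathbf I+X/\rho_j).$$
For $t\in\mathcal I$, the value $g_{\ell j}(x_t)$ is within $1$ of $h(x_t)$ and within $5$ of $h(x_t^*)$. Thus $w_{\ell j}(x_t)$ is at most $e^5$ times the weight in Definition 2.2, and $\mathbb EX\preceq e^5p_{\ell j}\Sigma$. Therefore
$$\mathbb E\sum_{t\in\mathcal I}s_{\ell j}(x_t)\le2\log\det(\mathbf I+e^5\Sigma/\lambda)\le2e^5d_\sigma(\lambda),$$
where the first inequality uses the concavity of $\log\det$ and $p_{\ell j}/\rho_j\le1/\lambda$, and the second uses Lemma E.2.

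Hence (11) is $O\big(\iota^3(d_\sigma(\lambda)+\iota^2S^2)/\epsilon\big)$, which finishes the proof. ∎

## Appendix E. Auxiliary Lemmas

Let $\mathrm{kl}(a,b)=\mathrm{KL}\big(\mathrm{Bern}(\mu(a))\,\|\,\mathrm{Bern}(\mu(b))\big)$.

**Lemma E.1.** *(a) Each $F\in\{\mu,1-\mu,\dot\mu\}$ satisfies $|F'|\le F$, and hence $F(a)\le e^{|a-b|}F(b)$.*

*(b) For $a>b$, $\ \mu(a)-\mu(b)=\mu(a)(1-\mu(b))(1-e^{b-a})$. If $a-b\ge1$, this is at least*
$$\tfrac12\mu(a)(1-\mu(b))\ge\tfrac12\max\{\dot\mu(a),\dot\mu(b)\}.$$

*(c) $\mathrm{kl}(a,b)=\int_b^a(s-b)\dot\mu(s)\,ds\ge\frac1{2e}\,\dot\mu(b)\min\{1,(a-b)^2\}$.*

*(d) Suppose that $|g-h|>1$, that $a$ lies between $g$ and $h$, and that $|a-h|\le1/2$. Then $|\mu(h)-\mu(g)|\lesssim\mathrm{kl}(a,g)$.*

*Proof.* Parts (a) and (b) follow from $\dot\mu=\mu(1-\mu)$ and $\mu(z)/(1-\mu(z))=e^z$.

For (c), differentiate $\mathrm{kl}(a,b)$ in $a$ to get the integral. Then restrict it to $|s-b|\le1$ and use (a).

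For (d), assume by symmetry that $h>g$, and let $b=g+1/4$. Then $a-b\ge1/4$, and
$$\mathrm{kl}(a,g)\ge\tfrac14\big(\mu(a)-\mu(b)\big)\gtrsim\mu(a)(1-\mu(b))\gtrsim\mu(h)(1-\mu(g))\ge\mu(h)-\mu(g),$$
where the first three inequalities use (c), (b) and (a), respectively. ∎

**Lemma E.2.** *Let $Q_i=\rho\mathbf I+\sum_{j\le i}y_jy_j^\top$, where $\|y_j\|^2\le\rho$ for all $j$. Then*
$$\sum_{i\le N}\|y_i\|^2_{Q_{i-1}^{-1}}\le2\log\det(Q_N/\rho).$$
*Moreover, for $X,X'\succeq0$ and $a\ge1$,*
$$\log\det(\mathbf I+aX)\le a\log\det(\mathbf I+X),\qquad\log\det(\mathbf I+X+X')\le\log\det(\mathbf I+X)+\operatorname{tr}X'.$$

*Proof.* The first inequality is Lemma 11 of Abbasi-Yadkori et al. (2011). The second is Bernoulli's inequality applied to each eigenvalue. The third follows from the concavity of $\log\det$. ∎
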